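\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gen}{\textnormal{gen}}
\newcommand{\Egen}{\overline{\textnormal{gen}}}
\newcommand{\KL}[2]{D_{\textnormal{KL}}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\prox}{prox}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On Run-to-Run Variance in Random Subset Bounds and Optimal Rates for Stochastic Gradient Langevin Dynamics on Non-Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random subset bounds of Rodr\'iguez-G\'alvez et al.\ for stochastic gradient Langevin dynamics (SGLD) multiply an information term by the range of the loss.
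First, we replace the range by a conditional deviation that never exceeds it.
Then, we give a bound whose prefactor is only the standard deviation across runs on fixed data.
It applies to unbounded losses and is an equality for a linear loss at every noise level.
For convex, $L$-Lipschitz, non-smooth losses, with $N$ samples, $T$ steps of size $\eta$, noise level $\sigma$, and batches of size at least $\min\{2\eta L/\sigma,N\}$, it leads to the rate
$L^2\eta T/N+L^2\eta\sqrt{T}\min\{1,\eta L\sqrt{T}/(\sigma N)\}$.
This can be polynomially smaller than both the information-theoretic and the stability rates.
Finally, we prove that the rate is optimal for uniform stability, and for the generalization error when $T\le N$.
The bounds match up to absolute constants, except in a logarithmic window of noise levels.
\end{abstract}

\section{Introduction}

Let $S=(Z_1,\dots,Z_N)$ be a dataset of independent samples with distribution $P_Z$, from which a randomized algorithm computes a hypothesis $W$.
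Given a real-valued loss $\ell$, the \emph{generalization error} compares the population and empirical risks of $W$:
\[
\gen(W,S)\triangleq \bE_{Z\sim P_Z}[\ell(W,Z)]-\frac1N\sum_{i=1}^N\ell(W,Z_i).
\]
We study its expectation $\Egen$.
A related quantity is the \emph{uniform stability} $\gamma$, which is the largest change in $\bE[\ell(W,z)]$, over all $z$, caused by replacing one element of a fixed dataset.
It satisfies $|\Egen|\le\gamma$~\cite{hardt}.

Russo and Zou~\cite{russo} and Xu and Raginsky~\cite{xu} bounded $\Egen$ by mutual information.
Their results were refined through individual samples~\cite{bu}, random subsets~\cite{negrea}, and super-samples~\cite{steinke,haghifam}.
Building on~\cite{haghifam}, Rodr\'iguez-G\'alvez, Bassi, Thobaben, and Skoglund~\cite{source} bounded $\Egen$ for SGLD when the loss lies in $[a,b]$.
Their bound is $b-a$ times the square root of an information term accumulated along the trajectory.

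To compare rates, take an $L$-Lipschitz loss, $T$ steps of size $\eta$, and noise of standard deviation $\sigma$ per coordinate, and let $\kappa\triangleq\eta L/\sigma$.
The best rate of the trajectory bounds is
\begin{equation}
(b-a)\,\kappa\sqrt{T}/N. \label{eq:old-info}
\end{equation}
It follows from~\cite{haghifam,source} for full batches, and from~\cite{mou,li,banerjee} for random batches with small enough steps.
Time-independent bounds are available for smooth dissipative losses~\cite{farghly,futami} and in continuous time~\cite{harel}.

The stability approach needs neither noise nor a bounded loss.
It gives $L^2\eta T/N$ for smooth convex losses~\cite{hardt}, and the analogous rate for the Langevin diffusion on convex losses~\cite{ganesh}.
In discrete time and without smoothness, the bound of Bassily et al.~\cite{bassily} is of order
\begin{equation}
L^2\eta T/N+L^2\eta\sqrt{T}, \label{eq:old-stab}
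\end{equation}
whether or not noise is added.
Without noise, the second term cannot be avoided~\cite{bassily,amir,vansover}, and information-theoretic bounds have known limitations in this setting~\cite{limitations}.

Several works have reduced the prefactor of an information-theoretic bound.
Wang, Gao, and Calmon~\cite{wgc} use the total variance of the loss when each sample is visited once.
Wang and Mao use stability parameters~\cite{wangmao23} or the second moment of a loss difference~\cite{wangmao24}.
Closest in spirit, Johnson and Zhang~\cite{johnson} multiply $I(W;S)/N$ by the variability of the predictions across runs and across datasets.
We show that, for SGLD, the variability across runs alone is enough.
In particular:
\begin{enumerate}[label=(\roman*)]
\item We replace $b-a$ in the single-index bounds of~\cite{source} by a deviation $\nu\le b-a$ (Proposition~\ref{prop:subset} and Corollary~\ref{cor:source}).
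\item We bound $\Egen$ by pairing the information of each step with the run-to-run variance created at that step (Proposition~\ref{prop:main}).
Both~\eqref{eq:old-info} and the smooth convex rate of~\cite{hardt} follow from this bound.
\item We obtain dimension-free $1/N$ rates for unbounded, non-smooth losses (Proposition~\ref{prop:rates}).
For convex losses, the second term of~\eqref{eq:old-stab} is multiplied by $\min\{1,\kappa\sqrt T/N\}$ (Corollary~\ref{cor:convex}).
\item We prove matching lower bounds (Proposition~\ref{prop:lower} and Corollary~\ref{cor:minimax}).
\end{enumerate}

\section{Preliminaries}

\subsubsection{Notation}
We use the randomized subsample setting of~\cite{steinke}.
The super-sample $\tilde S=(\tilde Z_1,\dots,\tilde Z_{2N})$ is i.i.d., $U_1,\dots,U_N$ are fair bits, and $Z_i=\tilde Z_{i+U_iN}$.
The index $J$ is uniform on $[N]$ and independent of everything else.
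The variable $R$ is any part of the internal randomness of the algorithm, and is independent of $(\tilde S,U)$.
We call $C=(\tilde S,J,U_{J^c},R)$ the \emph{context}.

We write $P_u$, $\bE_u$, and $\Var_u$ for the law, expectation, and variance given $C$ and $U_J=u$.
All risks are assumed to be integrable.
If we let
\[
F\triangleq\ell(W,\tilde Z_J)-\ell(W,\tilde Z_{J+N}),
\]
the test loss minus the training loss at index $J$ is $(2U_J-1)F$. Hence,
\begin{equation}
\Egen=\tfrac12\,\bE\big[\bE_1[F]-\bE_0[F]\big]. \label{eq:basic}
\end{equation}

We use two standard facts about a $\lambda$-Lipschitz function $G$ of a standard Gaussian vector~\cite{blm}.
The Poincar\'e inequality states that $\Var(G)\le\lambda^2$.
Gaussian concentration states that $\bP(G\ge\bE G+x)\le e^{-x^2/(2\lambda^2)}$ for $x\ge0$.

\subsubsection{Two helpful lemmas}
Both lemmas bound a difference of means by a deviation times an information term.
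They are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:kl}
Let $F$ be square integrable under two distributions $P_0$ and $P_1$, and let
\begin{equation}
\nu^2\triangleq\min_{c\in\bR}\ \max_{u\in\{0,1\}}\bE_u[(F-c)^2]. \label{eq:nu}
\end{equation}
Then, for every distribution $Q$,
\[
|\bE_1[F]-\bE_0[F]|\le\sqrt2\,\nu\sum_{u\in\{0,1\}}\sqrt{\KL{P_u}{Q}}.
\]
\end{lemma}

\begin{lemma}\label{lem:fisher}
For $u\in[0,1]$, let $P_u$ be the law of a process $Y_1,\dots,Y_T$ whose transition densities $k_{t,u}$ are positive and continuously differentiable in $u$.
Assume that the scores $\psi_t=\partial_u\log k_{t,u}(Y_t|Y^{t-1})$ have zero conditional mean.
Let $F$ be a function of $Y^T$ with $\sup_u\bE_u[F^2+\sum_t\psi_t^2]<\infty$, and let
\begin{equation}
v_t(u)\triangleq\bE_u\Big[\big(\bE_u[F|Y^t]-\bE_u[F|Y^{t-1}]\big)^2\Big]. \label{eq:vt}
\end{equation}
Then $\sum_tv_t(u)=\Var_u(F)$ and
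\[
|\bE_1[F]-\bE_0[F]|\le\int_0^1\sum_{t=1}^T\sqrt{v_t(u)\,\bE_u[\psi_t^2]}\,du .
\]
\end{lemma}

Lemma~\ref{lem:kl} rests on an integral relation between relative entropy and $\chi^2$ divergences; see~\cite{nishiyama} for relations of this kind.
Lemma~\ref{lem:fisher} is a stepwise Cram\'er--Rao inequality.
Such inequalities are familiar in sensitivity analysis~\cite{dupuis}, and Fisher information has also been used to measure the privacy of noisy gradient methods, including under subsampling~\cite{guo}.

\section{Subset Bounds}

We begin with a bound that holds for every algorithm.

\begin{proposition}[{Refinement of~\cite[Proposition~5]{source} for $|J|=1$}]\label{prop:subset}
Let $\nu=\nu(C)$ be given by~\eqref{eq:nu}, and let $Q$ be any distribution that depends only on $C$. Then,
\begin{equation}
|\Egen|\le\sqrt2\,\bE\Big[\nu\sqrt{\KL{P_{W|C,U_J}}{Q}}\Big]. \label{eq:subset}
\end{equation}
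\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:kl} inside~\eqref{eq:basic}.
Half the sum over $u$ is the expectation over $U_J$.
\end{proof}

\begin{remark}
If the loss lies in $[a,b]$, the choice $c=0$ gives $\nu\le b-a$.
Thus~\eqref{eq:subset} is never larger than the bound it refines, and it keeps every expectation outside the square root.
\end{remark}

The quantity $\nu$ has one drawback.
Since $\nu\ge|\bE_1[F]-\bE_0[F]|/2$, it contains the difference that we want to bound.
In the next section we remove this contribution by using the Gaussian structure of SGLD.

\section{Bounds on Noisy Iterative Algorithms}

\subsection{Stochastic gradient Langevin dynamics}

Let $\Pi$ be the projection onto a closed convex subset of $\bR^d$, which may be $\bR^d$ itself.
Given batches $V_t\subseteq[N]$ that are independent of the data, SGLD computes $\theta_t=\Pi(Y_t)$, where
\[
Y_t=\theta_{t-1}-\frac{\eta_t}{|V_t|}\sum_{i\in V_t}\nabla\ell(\theta_{t-1},Z_i)+\sigma_t\varepsilon_t
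\]
and the $\varepsilon_t\sim\cN(0,I_d)$ are independent.
The hypothesis $W$ is $\theta_T$, or any fixed convex combination of the iterates.
We fix $\theta_0$; an independent random initialization is handled by conditioning.

For non-smooth losses, $\nabla\ell$ is a measurable choice of subgradient.
When we call the loss $L$-Lipschitz, we mean on all of $\bR^d$, with $\|\nabla\ell\|\le L$.
The batches are \emph{uniform of size $K$} if they are independent and uniformly distributed $K$-subsets of $[N]$.
As in~\cite{haghifam,source}, the two-sample incoherence is
\[
\zeta_t\triangleq\nabla\ell(\theta_{t-1},\tilde Z_J)-\nabla\ell(\theta_{t-1},\tilde Z_{J+N}).
\]

\subsection{Expected generalization error bounds}

Let $R=V^T$, and let $\pi_t\in[0,1]$ be any estimate of $U_J$ based on $C$ and $Y^{t-1}$.
With $x_t=\eta_t^2\|\zeta_t\|^2/(2\sigma_t^2|V_t|^2)$, the two summands used in~\cite{source} are
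\begin{align*}
f_t&=x_t(U_J-\pi_t)^2,\\
g_t&=-\log\big(1-|U_J-\pi_t|(1-e^{-x_t})\big).
\end{align*}

\begin{corollary}\label{cor:source}
Let $d_t$ be either $f_t$ or $g_t$, where the choice may depend on $C$ and $Y^{t-1}$. Then,
\begin{equation}
|\Egen|\le\sqrt2\,\bE\Bigg[\nu\sqrt{\sum_{t:J\in V_t}\bE_{U_J}[d_t]}\Bigg]. \label{eq:cor-source}
\end{equation}
For $d_t=\min\{f_t,g_t\}$, the same holds with $2\sqrt2$ in place of $\sqrt2$.
\end{corollary}

This refines~\cite[Propositions~6 and~7, Corollary~2]{source}.
We treat the minimum separately because the smaller summand may depend on $U_J$, whereas $Q$ may not (see Appendix~\ref{app:source}).

For our main bound, we extend $P_u$ to all $u\in[0,1]$.
It is the law of SGLD, given $C$, when the $J$-th loss is
\[
(1-u)\,\ell(\cdot,\tilde Z_J)+u\,\ell(\cdot,\tilde Z_{J+N})
\]
and the gradients are combined with the same weights.
Under $P_u$ all the data are fixed, so $\Var_u(F)$ only measures how much $F$ changes from one run to another.

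\begin{proposition}[Run-to-run variance bound]\label{prop:main}
Assume that $\sup_u\bE_u[F^2+\sum_t\|\zeta_t\|^2]<\infty$ almost surely, and let $v_t$ be as in~\eqref{eq:vt}. Then,
\begin{align}
|\Egen|&\le\frac12\,\bE\bigg[\int_0^1\sum_{t=1}^T\sqrt{v_t(u)I_t(u)}\,du\bigg] \label{eq:stepwise}\\
&\le\frac12\,\bE\Bigg[\int_0^1\sqrt{\Var_u(F)\sum\nolimits_{t}I_t(u)}\,du\Bigg] \label{eq:total}
\end{align}
in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item The batches are arbitrary, $R=V^T$, and
\[
I_t(u)=\mathbf 1\{J\in V_t\}\,\frac{\eta_t^2\,\bE_u\|\zeta_t\|^2}{\sigma_t^2|V_t|^2}.
\]
\item The batches are uniform of size $K$, the loss is $L$-Lipschitz, $R$ is constant, and
\[
I_t(u)=\omega_t\,\frac{\eta_t^2\,\bE_u\|\zeta_t\|^2}{\sigma_t^2N^2},
\]
where $\omega_t=\min\{N/K,(1+s_t^2)e^{s_t^2}\}$ and $s_t=2\eta_tL/(\sigma_tK)$.
\end{enumerate}
\end{proposition}
\begin{proof}[Sketch of the proof]
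We apply Lemma~\ref{lem:fisher} inside~\eqref{eq:basic}.
In case (i), each transition is Gaussian with a mean that is affine in $u$.
In case (ii), it is a Gaussian mixture in which only a fraction $K/N$ of the mass moves with $u$.
In both cases $\bE_u[\psi_t^2]\le I_t(u)$.
The details are in Appendix~\ref{app:main}.
\end{proof}

For a bounded loss, $\Var_u(F)\le(b-a)^2$, so case (ii) gives~\eqref{eq:old-info} when $K\ge\min\{2\kappa,N\}$.
The variance can be far smaller than this, and it can cancel the factor $\sigma_t^{-2}$ completely.

\begin{remark}\label{rem:hrs}
Suppose that the loss is $L$-Lipschitz, $W=\theta_T$, and each map $\theta\mapsto\theta-\eta_t\nabla\ell(\theta,z)$ is $\lambda_t$-Lipschitz.
In case (i), the Poincar\'e inequality in $\varepsilon_t$ gives $\sqrt{v_t}\le2L\sigma_t\prod_{s>t}\lambda_s$.
Then~\eqref{eq:stepwise} yields
\[
|\Egen|\le\frac{2L^2}{N}\sum_{t=1}^T\eta_t\prod_{s>t}\lambda_s
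\]
at every noise level.
For $\lambda_t=1$, this is the bound of~\cite{hardt} for smooth convex losses, with the same constant.
\end{remark}

\begin{remark}\label{rem:linear}
Let $\ell(\theta,z)=-z\theta$ on $\bR$, with $Z$ uniform on $\{-L,L\}$, no projection, and $W=\theta_T$.
Then $\Egen=L^2\sum_t\eta_t/N$.
In case (i), $v_t=\sigma_t^2\zeta_t^2$ and $\bE[\zeta_t^2]=2L^2$, so~\eqref{eq:stepwise} is an equality.
The example also shows that the prefactor cannot be the stability of two runs that share their noise.
That quantity does not depend on $\sigma_t$, while the information vanishes as $\sigma_t\to\infty$.
\end{remark}

Without smoothness, the update map can be discontinuous and the argument of Remark~\ref{rem:hrs} fails.
However, \eqref{eq:total} only needs the total variance, which can still be controlled.
Recall that a loss is $\rho$-weakly convex if adding $\rho\|\theta\|^2/2$ makes it convex.

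\begin{proposition}\label{prop:rates}
Let the loss be $L$-Lipschitz and the batches be uniform of size $K$. Then,
\begin{equation}
|\Egen|\le\gamma\le\frac{2L^2\Lambda}{N}\sqrt{\sum\nolimits_t\omega_t\frac{\eta_t^2}{\sigma_t^2}}, \label{eq:rates}
\end{equation}
where $\Lambda=\sqrt{\sum_t\sigma_t^2}+L\sum_t\eta_t$.
If the loss is also $\rho$-weakly convex and $\rho\eta_t\le1/4$ for all $t$, we may instead take
\[
\Lambda=e^{2\rho\sum_t\eta_t}\bigg(\sqrt{\sum\nolimits_t\sigma_t^2}+L\sqrt{\sum\nolimits_t\eta_t^2}\bigg).
\]
\end{proposition}
\begin{proof}[Sketch of the proof]
We compare SGLD with a process that has the same noise and takes either no gradient steps or proximal steps.
That process is a Lipschitz function of the noise, so the Poincar\'e inequality applies to it.
The distance between the two processes enters only through the variance in~\eqref{eq:total}.
It is therefore multiplied by the information term, whereas in~\eqref{eq:old-stab} it is added to the bound.
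The details are in Appendix~\ref{app:rates}.
\end{proof}

From now on, $\eta_t=\eta$, $\sigma_t=\sigma$, and $\kappa=\eta L/\sigma$. We define
\begin{equation}
\mathcal R\triangleq\frac{L^2\eta T}{N}+L^2\eta\sqrt T\,\min\bigg\{1,\frac{\kappa\sqrt T}{N}\bigg\}. \label{eq:R}
\end{equation}

\begin{corollary}\label{cor:convex}
Let the loss be convex and $L$-Lipschitz, and let the batches be uniform of size $K\ge\min\{2\kappa,N\}$.
Then $|\Egen|\le\gamma\le5\mathcal R$ in every dimension.
For full batches, we also have $\gamma\le2(1+\kappa)L^2\eta T/N$.
\end{corollary}

In particular, if $\sigma\ge2\eta L$, non-smooth convex losses have the same rate $L^2\eta T/N$ as smooth ones, for every batch size.
Under the usual scaling $\sigma^2=2\eta/\beta$, this condition reads $\eta\le1/(2\beta L^2)$.

For example, consider a domain of unit diameter with $L=b-a=1$, and let $\eta=1/N$, $\sigma=2\eta$, and $T=N^{3/2}$.
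Then~\eqref{eq:old-info} and~\eqref{eq:old-stab} are both of order $N^{-1/4}$, while Corollary~\ref{cor:convex} gives $N^{-1/2}$.

\subsection{Lower bounds}

The first term of~\eqref{eq:R} is attained in Remark~\ref{rem:linear}.
We now show that the second one, which is a deviation times an information term, is also attained.
In this subsection there is no projection, $\theta_0=0$, $W=\theta_T$, $T\ge512$, and the batches are uniform of size $K\ge\min\{2\kappa,N\}$.

\begin{proposition}\label{prop:lower}
There are absolute constants $c_0,C_0>0$ with the following property.
If $\kappa^2\ge C_0\log(NT)$, there exist a dimension, a distribution $P_Z$, and a convex $L$-Lipschitz loss such that
\begin{align*}
\gamma&\ge c_0L^2\eta\sqrt T\,\min\bigg\{1,\frac{\kappa\sqrt T}{N}\bigg\},\\
\Egen&\ge c_0L^2\eta\sqrt T\,\min\bigg\{1,\frac{\kappa\sqrt T}{N},\frac{\kappa}{\sqrt N}\bigg\}.
\end{align*}
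\end{proposition}
\begin{proof}[Sketch of the proof]
The norm of many noisy coordinates acts as a clock, so one convex loss can imitate a different convex loss at each step.
The first half of the run forms a noisy sum of the data, which is then rounded to a word of order $\kappa^2$ bits.
In the second half, each step decodes this word and writes it into a fresh block of coordinates.
Different words end up at a distance of order $\eta L\sqrt T$, and the final loss favors the samples that agree with the word.

The obstacle is that a fresh block has already accumulated noise of size $\sigma\sqrt T$, which would corrupt the decoding.
We remove this noise by steering every block to the origin like a Brownian bridge.
Steering all blocks at once fits within the Lipschitz constraint.
The details are in Appendix~\ref{app:lower}.
\end{proof}

Losses built from nearly orthogonal codewords go back to Feldman~\cite{feldman}.
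Growth of order $\eta\sqrt T$ through orthogonal steps appears in~\cite{bassily,amir}, and Livni~\cite{livni} reduces step-dependent oracles to a fixed convex loss.
Those constructions concern algorithms without injected noise.

\begin{corollary}\label{cor:minimax}
Let $\gamma^\star$ and $\Egen^\star$ be the suprema of $\gamma$ and $|\Egen|$ over all dimensions, distributions, and convex $L$-Lipschitz losses.
Write $\asymp$ for equality up to absolute constants.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\le1$, then $\gamma^\star\asymp\Egen^\star\asymp\mathcal R$.
\item If $\kappa^2\ge C_0\log(NT)$, then $\gamma^\star\asymp\mathcal R$.
If also $T\le N$ or $\kappa\ge\sqrt N$, then $\Egen^\star\asymp\mathcal R$.
\item For the remaining $\kappa$, both suprema equal $\mathcal R$ up to a factor $O(\sqrt{\log(NT)})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Corollary~\ref{cor:convex} gives the upper bounds.
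Remark~\ref{rem:linear} gives $\Egen^\star\ge L^2\eta T/N\ge\mathcal R/(1+\kappa)$, which proves (i) and (iii).
Together with Proposition~\ref{prop:lower}, it also proves (ii).
\end{proof}

\section{Discussion}

The range of the loss in the SGLD bounds of~\cite{source} can be replaced by the fluctuation that the algorithm itself produces.
This removes the boundedness assumption and places the information-theoretic and stability rates under one inequality.
It also quantifies how noise removes the instability caused by non-smoothness.

Our characterization has limits.
We have not determined $\Egen^\star$ when $T\gg N$ and $1\ll\kappa\ll\sqrt N$, beyond the range in Corollary~\ref{cor:minimax}(iii).
We have not closed the logarithmic gap in that range, and we do not claim optimality for batches smaller than $\min\{2\kappa,N\}$.
The lower bound uses a very large dimension.
Finally, our results concern the generalization error only; the cost of the noise in the training error generally grows with the dimension.

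\onecolumn
\appendix

\subsection{Proofs of Lemmas~\ref{lem:kl} and~\ref{lem:fisher}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
Let $\delta=\bE_1[F]-\bE_0[F]$ and $D_u=\KL{P_u}{Q}$.
If $\nu=0$, then $\delta=0$, so assume that $\nu>0$.
Let $p_0,p_1$ be the densities with respect to $P_0+P_1$, and let $p_s=(1-s)p_0+sp_1$.
For the optimal $c$ in~\eqref{eq:nu} and every $s\in(0,1)$, the Cauchy--Schwarz inequality gives
\begin{equation}
\delta^2=\Big(\int(F-c)(p_1-p_0)\Big)^2\le\nu^2\int\frac{(p_1-p_0)^2}{p_s}. \label{eq:cs}
\end{equation}
The second derivative of $s\mapsto p_s\log p_s$ is $(p_1-p_0)^2/p_s$. Hence, for $\alpha\in(0,1)$, we have pointwise that
\[
(1-\alpha)p_0\log p_0+\alpha p_1\log p_1-p_\alpha\log p_\alpha
=\int_0^1\min\{\alpha,s\}\big(1-\max\{\alpha,s\}\big)\frac{(p_1-p_0)^2}{p_s}\,ds .
\]
The integral of the left side is $(1-\alpha)\KL{p_0}{p_\alpha}+\alpha\KL{p_1}{p_\alpha}$.
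Adding $\KL{p_\alpha}{Q}\ge0$ to it gives $(1-\alpha)D_0+\alpha D_1$.
The weight on the right side integrates over $s$ to $\alpha(1-\alpha)/2$.
Therefore, \eqref{eq:cs} yields
\[
\delta^2\le2\nu^2\Big(\frac{D_0}{\alpha}+\frac{D_1}{1-\alpha}\Big).
\]
The infimum of the last factor over $\alpha$ is $(\sqrt{D_0}+\sqrt{D_1})^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
The joint density $p_u=\prod_tk_{t,u}$ satisfies $p_1-p_0=\int_0^1p_u\sum_t\psi_t\,du$ pointwise.
The moment assumption allows us to use Fubini's theorem, so
\[
\bE_1[F]-\bE_0[F]=\int_0^1\sum_{t=1}^T\bE_u[F\psi_t]\,du
=\int_0^1\sum_{t=1}^T\bE_u\Big[\big(\bE_u[F|Y^t]-\bE_u[F|Y^{t-1}]\big)\psi_t\Big]\,du .
\]
The second equality holds because $\psi_t$ is a function of $Y^t$ with zero mean given $Y^{t-1}$.
The bound follows from the Cauchy--Schwarz inequality.
The identity $\sum_tv_t(u)=\Var_u(F)$ is the orthogonality of martingale increments.
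\end{proof}

\subsection{Proof of Corollary~\ref{cor:source}}\label{app:source}

We build a reference law for $Y^T$ one step at a time, using the kernels of~\cite{source}.
When $J\notin V_t$, we use the true transition, which costs nothing.
Otherwise, let $\mu_0$ and $\mu_1$ be the conditional means of $Y_t$ under $P_0$ and $P_1$.
The Gaussian with mean $(1-\pi_t)\mu_0+\pi_t\mu_1$ and covariance $\sigma_t^2I_d$ costs relative entropy $f_t$.
The mixture of the two true transitions with weights $1-\pi_t$ and $\pi_t$ costs at most $g_t$, because
\[
D_{\textnormal{KL}}\Big(P\,\Big\|\,\sum\nolimits_iw_iQ_i\Big)\le-\log\sum\nolimits_iw_ie^{-\KL{P}{Q_i}}
\]
by Jensen's inequality for the log-sum-exp function.
The chain rule, data processing, and Proposition~\ref{prop:subset} now give~\eqref{eq:cor-source}.

For the last claim, it suffices to find one kernel that costs at most $4\min\{f_t,g_t\}$ for both values of $U_J$.
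We drop the index $t$ and assume by symmetry that $\pi\le1/2$.
With $G(p)=-\log(1-p+pe^{-x})$ and $p=|U_J-\pi|$, we have $f=xp^2$ and $g=G(p)$.

If $x\le2$, then $G(p)\ge p(1-e^{-x})\ge xp^2/4$, so the Gaussian kernel works.
If $x>2$, we use the mixture with weights $1-\pi^2$ and $\pi^2$.
For $U_J=0$, it costs at most $G(\pi^2)\le\min\{G(\pi),2\pi^2\}\le\min\{g,f\}$.
For $U_J=1$, it costs at most $G(1-\pi^2)\le x\le4f$.
Moreover, $G(1-\pi^2)\le2G(1-\pi)=2g$, since $(\pi+(1-\pi)e^{-x})^2\le\pi^2+(1-\pi^2)e^{-x}$.
\hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

In both cases, the transitions are finite mixtures of Gaussians whose means are affine in $u$.
They are thus positive and smooth in $u$, and their scores have zero conditional mean.
By Lemma~\ref{lem:fisher} and~\eqref{eq:basic}, inequality~\eqref{eq:stepwise} follows once we show that $\bE_u[\psi_t^2]\le I_t(u)$.
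The Cauchy--Schwarz inequality over $t$ then gives~\eqref{eq:total}.

In case (i), the derivative of the mean of $Y_t$ with respect to $u$ is $\mathbf 1\{J\in V_t\}\eta_t\zeta_t/|V_t|$.
Hence $\psi_t=\mathbf 1\{J\in V_t\}\,\eta_t\ip{\zeta_t}{\varepsilon_t}/(\sigma_t|V_t|)$, and $\bE_u[\psi_t^2]=I_t(u)$.
This also covers case (ii) when $K=N$.

Now consider case (ii) with $q=K/N<1$, and fix $Y^{t-1}$.
Let $B$ be a uniform $(K-1)$-subset of $[N]\setminus\{J\}$, and let $J'$ be uniform on $[N]\setminus(B\cup\{J\})$.
Let $\phi$ and $\phi'$ be the Gaussian transition densities for the batches $B\cup\{J\}$ and $B\cup\{J'\}$, with means $\mu$ and $\mu'$. Then,
\[
k_{t,u}=\bE_{B,J'}\big[q\phi+(1-q)\phi'\big],\qquad
\partial_uk_{t,u}=\bE_{B,J'}\big[q\,\phi\,\ip{\chi}{e}\big],
\]
where $\chi=\eta_t\zeta_t/(\sigma_tK)$ and $e=(y-\mu)/\sigma_t$.
Since $(x,x')\mapsto x^2/x'$ is jointly convex,
\[
\int\frac{(\partial_uk_{t,u})^2}{k_{t,u}}\,dy\le q^2\,\bE_{B,J'}\bigg[\int\frac{\phi^2\ip{\chi}{e}^2}{q\phi+(1-q)\phi'}\,dy\bigg].
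\]
If we drop $(1-q)\phi'$, the inner integral is at most $\|\chi\|^2/q$.
Alternatively, we may use $1/(q\phi+(1-q)\phi')\le q/\phi+(1-q)/\phi'$.
The vector $\Delta=(\mu-\mu')/\sigma_t$ has norm at most $s_t$, and completing the square gives
\[
\int\frac{\phi^2}{\phi'}\ip{\chi}{e}^2dy=e^{\|\Delta\|^2}\big(\|\chi\|^2+\ip{\chi}{\Delta}^2\big)\le(1+s_t^2)e^{s_t^2}\|\chi\|^2 .
\]
The inner integral is therefore at most $\omega_t\|\chi\|^2$.
Since $q\|\chi\|=\eta_t\|\zeta_t\|/(\sigma_tN)$, the claim follows.
\hfill\qedsymbol

\subsection{Proofs of Proposition~\ref{prop:rates} and Corollary~\ref{cor:convex}}\label{app:rates}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
Fix a point $z$ and two datasets that differ in one element, and let $P_u$ interpolate between them.
The score bound of Appendix~\ref{app:main} holds for any fixed data, and $\|\zeta_t\|\le2L$.
Thus, Lemma~\ref{lem:fisher} gives
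\[
\big|\bE_1[\ell(W,z)]-\bE_0[\ell(W,z)]\big|\le\sup_u\sqrt{\Var_u(\ell(W,z))}\cdot\frac{2L}{N}\sqrt{\sum\nolimits_t\omega_t\frac{\eta_t^2}{\sigma_t^2}} .
\]
It remains to show that $\sqrt{\Var_u(\ell(W,z))}\le L\Lambda$.

Suppose that $\bar\theta_0,\dots,\bar\theta_T$ are $\Lambda_1$-Lipschitz functions of $(\varepsilon_1,\dots,\varepsilon_T)$ and that $\bE_u\|\theta_t-\bar\theta_t\|^2\le\Lambda_2^2$ for all $t$.
Let $\bar W$ be the combination of the $\bar\theta_t$ with the same weights as $W$.
The Poincar\'e inequality and the triangle inequality in $L^2$ give
\[
\sqrt{\Var_u(\ell(W,z))}\le\sqrt{\Var_u(\ell(\bar W,z))}+L\sqrt{\bE_u\|W-\bar W\|^2}\le L(\Lambda_1+\Lambda_2).
\]
For a general loss, take $\bar\theta_0=\theta_0$ and $\bar\theta_t=\Pi(\bar\theta_{t-1}+\sigma_t\varepsilon_t)$.
Since $\Pi$ is non-expansive, we may use $\Lambda_1=\sqrt{\sum_t\sigma_t^2}$ and $\Lambda_2=L\sum_t\eta_t$.

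For a weakly convex loss, let $H$ be the interpolated empirical risk, which is $\rho$-weakly convex. Take $\bar\theta_0=\theta_0$ and
\[
\bar\theta_t=\Pi\big(\prox_{\eta_tH}(\bar\theta_{t-1})+\sigma_t\varepsilon_t\big),\qquad
\prox_{\eta H}(\theta)=\arg\min_{\theta'}\Big\{H(\theta')+\frac{\|\theta'-\theta\|^2}{2\eta}\Big\}.
\]
Subgradients $h,h'$ of $H$ at points $\theta,\theta'$ satisfy $\ip{h-h'}{\theta-\theta'}\ge-\rho\|\theta-\theta'\|^2$.
Consequently, the proximal map has Lipschitz constant at most $(1-\rho\eta_t)^{-1}\le e^{2\rho\eta_t}$, and we may use $\Lambda_1=e^{2\rho\sum_t\eta_t}\sqrt{\sum_t\sigma_t^2}$.

To find $\Lambda_2$, condition on the first $t-1$ steps and let $\Delta=\theta_{t-1}-\bar\theta_{t-1}$.
The proximal point is $\bar\theta_{t-1}-\eta_th$, where $h$ is a subgradient of $H$ at that point.
The batch gradient $G$ has norm at most $L$, and its mean $\bar G$ is a subgradient of $H$ at $\theta_{t-1}$. Hence,
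\[
\ip{\bar G-h}{\Delta+\eta_th}\ge-\rho\|\Delta+\eta_th\|^2\ge-2\rho\|\Delta\|^2-2\rho\eta_t^2\|h\|^2 .
\]
The two processes share their noise, so
\begin{align*}
\bE\|\theta_t-\bar\theta_t\|^2
&\le\|\Delta\|^2-2\eta_t\ip{\bar G-h}{\Delta}+\eta_t^2\,\bE\|G-h\|^2\\
&\le(1+4\rho\eta_t)\|\Delta\|^2+\eta_t^2\big(2\ip{\bar G-h}{h}+\bE\|G-h\|^2\big)+4\rho\eta_t^3\|h\|^2\\
&=(1+4\rho\eta_t)\|\Delta\|^2+\eta_t^2\,\bE\|G\|^2-\eta_t^2(1-4\rho\eta_t)\|h\|^2\\
&\le(1+4\rho\eta_t)\|\Delta\|^2+\eta_t^2L^2 .
\end{align*}
Iterating this inequality gives $\Lambda_2=e^{2\rho\sum_t\eta_t}L\sqrt{\sum_t\eta_t^2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
With $\rho=0$, we have $\Lambda=(\sigma+\eta L)\sqrt T$, so~\eqref{eq:rates} gives
\begin{equation}
\gamma\le2\sqrt{\omega}\,(1+\kappa)L^2\eta T/N. \label{eq:first}
\end{equation}
Here $\omega=1$ if $K=N$, and $\omega\le2e$ if $K\ge2\kappa$.

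The same comparison also gives the known bound~\eqref{eq:old-stab} for our batches.
The empirical risks of two neighboring datasets differ by a $(2L/N)$-Lipschitz function.
By strong convexity of the proximal objective, their proximal maps differ by at most $2\eta L/N$ at every point.
The two proximal processes thus stay within $2\eta LT/N$ of each other.
Each is within $\eta L\sqrt T$ of its SGLD run in $L^2$. Hence,
\begin{equation}
\gamma\le2L^2\eta T/N+2L^2\eta\sqrt T. \label{eq:second}
\end{equation}
Since $2\sqrt{2e}<5$, the smaller of~\eqref{eq:first} and~\eqref{eq:second} is at most $5\mathcal R$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

It suffices to construct a $3$-Lipschitz convex loss $\ell_0$ for step size $1$ and noise level $3/\kappa$.
Indeed, the loss $\ell(\theta,z)=(\eta L^2/9)\,\ell_0(3\theta/(\eta L),z)$ is $L$-Lipschitz, and $3\theta_t/(\eta L)$ is then an SGLD run on $\ell_0$ with those parameters.
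We therefore assume that $\eta=1$ and $\sigma=3/\kappa$, and we set
\[
n=\lfloor T/2\rfloor,\qquad p=T-n\ge256,\qquad k=\lfloor10^{-4}\sigma^{-2}\rfloor .
\]
By increasing $C_0$, we can make $k/\log(NT)$ exceed any absolute constant.
In particular, we assume that $k\ge100\log(NT)$.
Note that $2\sigma\sqrt k\le0.02$ and $1/k\le2\cdot10^4\sigma^2$.

Let $P_Z=\cN(0,I_k/k)$, and let $A$ be either $[N]$ or $\{1\}$.
We train on independent $Z_i\sim P_Z$ for $i\in A$, and on $Z_i=0$ for $i\notin A$.
With an independent $Z'\sim P_Z$, we will show that, for $i\in A$ and an absolute constant $c>0$,
\begin{equation}
\bE\big[\ell_0(W,Z')-\ell_0(W,Z_i)\big]\ge\frac{c\sqrt T}{1+\sigma N/\sqrt T+\sigma\sqrt{|A|}} . \label{eq:goal}
\end{equation}
For $A=[N]$, the average of the left side over $i$ is $\Egen$.
For $A=\{1\}$, exchanging $Z_1$ and $Z'$ in the first term shows that the left side is at most $\gamma$.
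Thus~\eqref{eq:goal} implies both claims.

\medskip
\subsubsection{Reduction to step-dependent losses}

\begin{lemma}\label{lem:clock}
Let $h_1(\cdot,z),\dots,h_{T+1}(\cdot,z)$ be convex and $\sqrt5$-Lipschitz, with $\sup_{t,z}|h_t(0,z)|<\infty$ and $h_1(\cdot,z)$ differentiable at $0$.
Let $X_0=0,X_1,\dots,X_T$ be the SGLD run that uses $h_t$ at step $t$.
There are convex $3$-Lipschitz losses $\ell^{(D)}$, $D\ge1$, whose SGLD outputs $W$ satisfy, for both choices of $A$,
\[
\lim_{D\to\infty}\bE\big[\ell^{(D)}(W,Z')-\ell^{(D)}(W,Z_i)\big]=\bE\big[h_{T+1}(X_T,Z')-h_{T+1}(X_T,Z_i)\big].
\]
\end{lemma}
\begin{proof}
The run $X_t$ is almost surely well defined.
Indeed, for $t\ge1$ it has a density given the data, and convex functions are differentiable almost everywhere.
Add coordinates $\vartheta\in\bR^D$ and let
\[
\ell^{(D)}\big((x,\vartheta),z\big)=\max_{0\le t\le T}\bigg\{h_{t+1}(x,z)+\sqrt{\frac tT}\,\|\vartheta\|-\frac{\sigma\sqrt D\,t}{2\sqrt T}\bigg\}.
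\]
This loss is convex and $\sqrt6$-Lipschitz.
With $\varrho=\|\vartheta\|/(\sigma\sqrt D)$, the last two terms add up to
\[
\frac{\sigma\sqrt D}{2\sqrt T}\Big(\varrho^2-(\varrho-\sqrt t)^2\Big).
\]
Run SGLD on $\ell^{(D)}$ with the same data, batches, and $x$-noise as $X_t$.
The total drift has norm at most $3T$.
Hence, after $t$ steps, $\varrho\to\sqrt t$ in probability as $D\to\infty$.
For the same reason, all the values $|h_s(x,z)|$ along the run are bounded by one integrable variable $B$ that does not depend on $D$ or $z$.

With probability tending to one, the term with index $t$ is therefore the strict maximum after $t$ steps, for every $t$ and $z$.
On this event, the $x$-coordinates equal $X_t$ by induction, and the two loss differences in the statement coincide.
Both differences are always bounded by $2B$, so their expectations have the same limit.
\end{proof}

It thus suffices to prove~\eqref{eq:goal} for step-dependent losses, with $h_{T+1}$ as the final loss.

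\medskip
\subsubsection{A code with well-separated prefixes}

The state is $(y,x)$.
Here $y\in\bR^k$, and $x=(x_1,\dots,x_n)$ consists of blocks of dimensions $m_j=\lceil144k/j\rceil$.
For each word $\alpha\in\{-1,1\}^k$, we choose a unit vector $e_j(\alpha)$ in block $j$ and define
\[
r_j(\alpha)=\sum_{i=1}^j\frac ij\,e_i(\alpha),\qquad\text{so that}\qquad r_j=\Big(1-\frac1j\Big)r_{j-1}+e_j\quad\text{and}\quad\frac j3\le\|r_j\|^2\le j .
\]
The vectors can be chosen so that
\begin{equation}
\ip{r_j(\alpha)-r_j(\alpha')}{r_j(\alpha)}\ge j/6\qquad\text{for all }j\le n\text{ and }\alpha\ne\alpha'. \label{eq:code}
\end{equation}
To see this, give each $e_i(\alpha)$ independent uniform entries $\pm m_i^{-1/2}$.
Then $\ip{r_j(\alpha)}{r_j(\alpha')}$ is a sum of independent signs whose squared coefficients add up to at most $\sum_{i\le j}1/m_i\le j^2/(144k)$.
By Hoeffding's inequality, it exceeds $j/6$ with probability at most $e^{-2k}$.
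Since $n4^ke^{-2k}<1$, some choice satisfies~\eqref{eq:code}.

\medskip
\subsubsection{The losses}

Block $j$ will be written at step $p+j$. Until then, it is steered toward zero by
\[
q_t(x)=\sum_{j:\,p+j>t}\frac{\|x_j\|^2}{2(p+j-t)},\qquad
\tilde q_t(x)=\inf_{x'}\big\{q_t(x')+\|x-x'\|\big\}.
\]
The function $\tilde q_t$ is convex and $1$-Lipschitz, and it depends only on the blocks with $p+j>t$.
It equals $q_t$ on the open set where $\|\nabla q_t\|<1$.
With $\lambda=\sqrt n/24$, define
\begin{align*}
h_t&=-\ip{z}{y}\,\mathbf 1\{\|z\|\le2\}+\tilde q_t(x), && 1\le t\le p,\\
h_{p+1}&=\max_\alpha\Big\{\frac{\ip{\alpha}{y}}{\sqrt k}-\ip{e_1(\alpha)}{x}\Big\}+\tilde q_{p+1}(x),\\
h_{p+j}&=\max_\alpha\Big\{\frac{\ip{r_{j-1}(\alpha)}{x}}{j}-\ip{e_j(\alpha)}{x}\Big\}+\tilde q_{p+j}(x), && 2\le j\le n,\\
h_{T+1}&=\max_\alpha\Big\{\frac{\ip{r_n(\alpha)}{x}}{\sqrt n}-\lambda\sgn\ip{\alpha}{z}\Big\}.
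\end{align*}
In each line, the terms act on disjoint sets of coordinates.
All these functions are therefore convex and $\sqrt5$-Lipschitz, and they satisfy the assumptions of Lemma~\ref{lem:clock}.

\medskip
\subsubsection{A likely event}

We first define some auxiliary variables directly from the data, the batches, and the noise.
Let $\varepsilon_{t,0}$ be the noise of step $t$ on $y$, and let $\varepsilon_{t,j}$ be the noise on block $j$.

Let $w_i=|\{t\le p:i\in V_t\}|/K$ and
\[
\hat y=\sum_{i\in A}w_iZ_i+\sigma\sum_{t=1}^p\varepsilon_{t,0}.
\]
Given the batches, $\hat y\sim\cN(0,\tau^2I_k)$, where $\tau^2=\sigma^2p+\sum_{i\in A}w_i^2/k$.

Let $\hat x_{0,j}=0$ and, for $1\le t<p+j$, let
\[
\hat x_{t,j}=\Big(1-\frac1{p+j-t}\Big)\hat x_{t-1,j}+\sigma\varepsilon_{t,j}.
\]
This is the evolution of block $j$ under $q_t$. It ends at $\hat x_{p+j-1,j}=\sigma\varepsilon_{p+j-1,j}$.

Finally, for $0\le j\le n$, let $\xi^j$ be the vector whose block $i\le\min\{j+1,n\}$ equals $\sigma\sum_{t=p+i-1}^{p+j}\varepsilon_{t,i}$, and whose other blocks are zero.
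Its coordinates are independent centered Gaussians of variance at most $(j+1)\sigma^2$.

Let $\mathcal E$ be the event on which the following four conditions hold.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item $\|Z_i\|\le2$ for all $i$.
\item $\|\nabla q_t(\hat x_{t-1})\|<1$ for all $t\le T$.
\item For all $\alpha$ and $1\le j\le n$, $|\ip{r_j(\alpha)}{\xi^j}|\le2\sigma\sqrt k\,(j+1)$ and $|\ip{e_j(\alpha)}{\xi^{j-1}}|\le2\sigma\sqrt k$.
\item $\|\hat y\|_1\ge\tau k/2$.
\end{enumerate}
By Gaussian concentration, (E1) fails with probability at most $Ne^{-k/2}$.
Given the batches, $\|\hat y\|_1/\tau$ is a $\sqrt k$-Lipschitz function of a standard Gaussian vector and has mean $k\sqrt{2/\pi}$.
Hence (E4) fails with probability at most $e^{-k/25}$.
A union bound shows that (E3) fails with probability at most $2n\cdot2^k\cdot2e^{-2k}\le2Te^{-k}$.

For (E2), write $l=p+j-t\ge1$.
Each coordinate of $\hat x_{t,j}$ has variance at most $l\sigma^2$.
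This follows by induction on $t$, because $(1-1/l)^2(l+1)+1\le l$.
The coordinates of $\nabla q_t(\hat x_{t-1})$ are thus independent centered Gaussians, with variance at most $(l+1)\sigma^2/l^2\le2\sigma^2/l$ in block $j$.
The $i$-th block that appears in $q_t$ has $l\ge i$ and dimension at most $144k/i+1$. Therefore,
\[
\bE\|\nabla q_t(\hat x_{t-1})\|^2\le2\sigma^2\sum_{i=1}^n\Big(\frac{144k}{i^2}+\frac1i\Big)\le500\,\sigma^2k\le\frac14 .
\]
By Gaussian concentration, the norm reaches $1$ with probability at most $e^{-1/(16\sigma^2)}\le e^{-k}$.
Altogether,
\begin{equation}
\bP(\mathcal E^c)\le(N+3T+1)\,e^{-k/25}. \label{eq:bad}
\end{equation}

\medskip
\subsubsection{The trajectory on $\mathcal E$}

Let $\hat\alpha$ be the almost surely unique maximizer of $\ip{\alpha}{\hat y}/\sqrt k-\ip{e_1(\alpha)}{\xi^0}$.
On $\mathcal E$, condition (E1) gives $y=\hat y$ after step $p$.
By (E2), block $j$ follows $\hat x_{t,j}$ for all $t<p+j$.
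We claim that, after step $p+j$ with $1\le j\le n$, the first $\min\{j+1,n\}$ blocks of $x$ agree with
\begin{equation}
r_j(\hat\alpha)+\xi^j . \label{eq:state}
\end{equation}
For $j=1$, this holds because step $p+1$ selects $\hat\alpha$ and adds $e_1(\hat\alpha)$ to $x$.
Suppose that it holds for some $j<n$.
By~\eqref{eq:code} and (E3), the term of $\hat\alpha$ in $h_{p+j+1}$ exceeds every other term by at least
\[
\frac{j/6-0.04(j+1)}{j+1}-0.04\ge\frac1{12}-0.08>0 .
\]
The next step therefore subtracts $r_j(\hat\alpha)/(j+1)$ and adds $e_{j+1}(\hat\alpha)$, which proves~\eqref{eq:state} for $j+1$.

After the last step, $\ip{r_n(\alpha)}{x}/\sqrt n$ is largest at $\alpha=\hat\alpha$, with a margin of at least $(n/6-0.04(n+1))/\sqrt n>2\lambda$.
The maximum in $h_{T+1}$ is thus attained at $\hat\alpha$ for every $z$. On $\mathcal E$, this gives
\[
h_{T+1}(X_T,Z')-h_{T+1}(X_T,Z_i)=\lambda\big(\sgn\ip{\hat\alpha}{Z_i}-\sgn\ip{\hat\alpha}{Z'}\big).
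\]
Both sides are always at most $2\lambda$ in absolute value, and $\bE[\sgn\ip{\hat\alpha}{Z'}]=0$. Hence,
\begin{equation}
\bE\big[h_{T+1}(X_T,Z')-h_{T+1}(X_T,Z_i)\big]\ge\lambda\big(\bE[\sgn\ip{\hat\alpha}{Z_i}]-4\,\bP(\mathcal E^c)\big). \label{eq:gap}
\end{equation}

\medskip
\subsubsection{Correlation between the word and the samples}

Compare $\hat\alpha$ with the word $\sgn(\hat y)$.
On $\mathcal E$, conditions (E3) and (E4) and the bound $\tau\ge\sigma\sqrt p\ge16\sigma$ give
\[
\ip{\hat\alpha}{\hat y}\ge\|\hat y\|_1-4\sigma k\ge\tau k/4 .
\]
The vector $\xi^0$ is independent of the data, the batches, and $\hat y$.
Given the batches, $\hat y$, and $\xi^0$, the word $\hat\alpha$ is fixed.
Under this conditioning, for $i\in A$, the variable $\ip{\hat\alpha}{Z_i}$ is Gaussian with mean $w_i\ip{\hat\alpha}{\hat y}/(k\tau^2)$ and variance at most $1$.
Whenever $\ip{\hat\alpha}{\hat y}\ge\tau k/4$, its sign therefore has conditional mean at least
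\[
2\Phi\Big(\frac{w_i}{4\tau}\Big)-1\ge\frac23\min\Big\{1,\frac{w_i}{4\tau}\Big\}\ge\frac23\cdot\frac{w_i}{w_i+4\tau},
\]
where $\Phi$ is the standard normal distribution function. It follows that
\begin{equation}
\bE[\sgn\ip{\hat\alpha}{Z_i}]\ge\frac23\,\bE\Big[\frac{w_i}{w_i+4\tau}\Big]-2\,\bP(\mathcal E^c). \label{eq:corr}
\end{equation}

It remains to average over the batches.
Let $\tau_i^2=\tau^2-w_i^2/k$, so that $w_i+4\tau\le5w_i+4\tau_i$.
The definition of $w_i$, the symmetry between the steps, and Jensen's inequality give
\[
\bE\Big[\frac{w_i}{w_i+4\tau}\Big]=\frac pN\,\bE\Big[\frac1{w_i+4\tau}\,\Big|\,i\in V_1\Big]\ge\frac{p/N}{\bE[5w_i+4\tau_i\mid i\in V_1]} .
\]
Given $i\in V_1$, the mean of $w_i$ is at most $1/K+p/N$.
Our assumption on $K$ gives $1/K\le\sigma+p/N$.
Under the same conditioning, for $i'\ne i$, the variable $Kw_{i'}$ is a sum of $p$ independent Bernoulli variables with means at most $K/N$.
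The second moment of $w_{i'}$ is thus at most $p^2/N^2+p/(NK)$, and
\[
\bE[\tau_i^2\mid i\in V_1]\le\sigma^2p+2\cdot10^4\sigma^2\Big(\frac{|A|p^2}{N^2}+p\Big).
\]
Consequently, for an absolute constant $c'>0$,
\begin{equation}
\bE\Big[\frac{w_i}{w_i+4\tau}\Big]\ge\frac{c'}{1+\sigma N/\sqrt p+\sigma\sqrt{|A|}}\ge\frac{c'}{3N}. \label{eq:weights}
\end{equation}
By~\eqref{eq:bad}, a large enough $C_0$ ensures that $6\,\bP(\mathcal E^c)\le c'/(9N)$.
Combining~\eqref{eq:gap}, \eqref{eq:corr}, and~\eqref{eq:weights}, we obtain
\[
\bE\big[h_{T+1}(X_T,Z')-h_{T+1}(X_T,Z_i)\big]\ge\frac{\sqrt n}{72}\cdot\frac{c'}{1+\sigma N/\sqrt p+\sigma\sqrt{|A|}} .
\]
Since $n,p\ge T/3$, Lemma~\ref{lem:clock} with a large enough $D$ gives~\eqref{eq:goal}.
\hfill\qedsymbol

\end{document}
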